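# Sharp Approximation Rates and Minimum Width of Adder Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adder networks (AdderNets) replace the inner products of a neural network by $\ell_1$-distances. Chen et al. proved that they are universal approximators, with error $O(N^{-1/(d+2)})$ for Lipschitz functions of $d$ variables using $N$ hidden units, and with width $2(d+5)$ at unrestricted depth. We determine the optimal approximation exponent of two-layer AdderNets for every dimension $d$ and every Hölder smoothness $s$. It is $\min\{s/d,\gamma_d\}$, where $\gamma_1=\gamma_2=2$, $\gamma_3=3/2$, and $\gamma_d=4/3$ for all $d\ge4$. Our upper and lower bounds hold in every $L^p$ norm on the cube, including the uniform norm, with unrestricted weights. They match up to constants for $s<d\gamma_d$, and up to logarithmic factors otherwise. We also prove that the minimum width for $L^p$ universal approximation by deep AdderNets, $1\le p<\infty$, is exactly $d$.

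**Index Terms.** Adder network, universal approximation, approximation rate, saturation, minimum width.

## 1 Introduction

Much of the energy that a neural network spends on arithmetic goes into multiplications. Chen et al. [1] proposed to avoid most of them by letting each neuron compute the $\ell_1$-distance from its input to a stored template. A cheaper neuron is useful only if the network does not need many more neurons for the same accuracy. One would therefore like to know how large an AdderNet must be.

Chen et al. [2] gave the first answers. They proved that two-layer AdderNets are dense in $L^1$ on compact sets, and obtained a root mean square error $O(N^{-1/(d+2)})$ for integrable Lipschitz functions. They also proved that deep AdderNets of width $2(d+5)$ are universal. To our knowledge, these bounds have not been improved. They leave open the best possible rate, the benefit of additional smoothness, and the smallest possible width.

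In this paper, we answer these three questions. First, two-layer AdderNets approximate functions of smoothness $s$ with error of exact order $N^{-s/d}$ whenever $s<d\gamma_d$. In particular, the Lipschitz rate is $N^{-1/d}$, and it holds uniformly. Second, the exponent saturates at $\gamma_d$. In every dimension $d\ge4$, all sufficiently smooth functions have error $N^{-4/3}$ up to logarithms or better, and the polynomial $x_1^2x_3^2$ admits no faster rate. In addition, we lower the width $2(d+5)$ to $d$, which is optimal.

The main tool is an identity that turns a univariate piecewise linear function into an AdderNet supported on a prescribed box. The lower bounds come from differential operators that annihilate an adder unit outside a set of low dimension.

Section 2 reviews earlier work and the ideas that we borrow. Section 3 defines the networks and proves the results, first for two layers and then for bounded width. Section 4 summarizes what is settled and what remains open.

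## 2 Related works

One line of research studies networks with one hidden layer. Park and Sandberg [3] proved universality of radial basis function networks, on which the density theorem of [2] rests. Barron [4] obtained the $L^2$ rate $N^{-1/2}$ for sigmoidal networks and targets with a bounded first Fourier moment. Yang and Zhou [5] proved the uniform rate $N^{-s/d}$ for ReLU networks when $s<(d+3)/2$. Mao et al. [6] obtained this rate on Sobolev classes for $s\le(d+3)/2$. These ReLU constructions use ridge functions in arbitrary directions. They do not apply to adder units, whose creases have only finitely many orientations.

A second line studies narrow networks. Lu et al. [7] showed that ReLU networks of width $d+4$ are universal. Park et al. [8] determined the minimum width for $L^p(\mathbb R^d)$ by a coding scheme. For scalar $L^p$ approximation on compact sets, the minimum is $\max\{d,2\}$, as shown by Cai [9] for leaky ReLU and by Kim et al. [10] for ReLU. Zhang et al. [11] approximated 1-Lipschitz functions with $\ell_\infty$-distance networks of width $d+2$. Our width theorem uses [10] when $d\ge2$.

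Our constructions also use classical approximation theory. Sparse grids [12] were applied to deep networks by Montanelli and Du [13], and to networks with two hidden layers by Blanchard and Bennouna [14]. We implement them with one hidden adder layer. We further use Lidstone polynomials [15], Lagrange finite elements [16], and the standard device of distributing a budget among dyadic scales [17]. Our lower bounds extend to higher codimension the familiar argument that a network with few linear pieces cannot fit a curved function; see, e.g., Yarotsky [18].

## 3 Adder Networks

### 3.1 Networks and Function Classes

Write $Q=[0,1]^d$ and $t_+=\mathrm{ReLU}(t)=\max\{t,0\}$. Constants denoted by $C$, or implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $s$. We use the network model of [2].

**Definition 1.** An *adder layer* has the form $L(x)_i=a_i\|x-W_i\|_1+b_i$, with arbitrary real parameters. An *AdderNet* is a composition of adder layers with a coordinatewise ReLU between consecutive layers. Its *width* is the largest number of units in a layer. The class $\mathcal A_N$ of scalar two-layer AdderNets with at most $N$ hidden units consists of the functions
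$$
A(x)=a\sum_{i=1}^N\big|(a_i\|x-W_i\|_1+b_i)_+-V_i\big|+b. \tag{1}
$$

**Definition 2.** For $s>0$, let $m$ be the largest integer smaller than $s$. The class $\mathcal H^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $m$ are bounded by 1, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant 1. Put
$$
E_N(s,p)=\sup_{f\in\mathcal H^s}\ \inf_{A\in\mathcal A_N}\|f-A\|_{L^p(Q)}.
$$

**Definition 3.** A *tent* is a function $(r-\|x-W\|_1)_+$. A function on $\mathbb R^d$ belongs to $\Sigma_N$ if on each bounded set it equals a linear combination of at most $N$ tents. The tents may depend on the set.

The class $\Sigma_N$ is invariant under translations, dilations and scalar multiplication, and $\Sigma_N+\Sigma_M\subset\Sigma_{N+M}$.

### 3.2 Approximation by Two-Layer AdderNets

**Theorem 1 (Sharp Rates of Two-Layer AdderNet).** *Let*
$$
\gamma_d=\begin{cases}2,&d=1,2,\\ 3/2,&d=3,\\ 4/3,&d\ge4.\end{cases}
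$$
*For all $s>0$, $1\le p\le\infty$ and $N\ge2$, the following hold.*

*(a) If $s<d\gamma_d$, then $E_N(s,p)\asymp N^{-s/d}$.*

*(b) If $s\ge d\gamma_d$, then $N^{-\gamma_d}\lesssim E_N(s,p)\lesssim N^{-\gamma_d}(\log N)^{3d+1}$.*

*The lower bound in (b) already holds for one polynomial: $x_1^2$ if $d\le2$, $x_1^2x_3$ if $d=3$, and $x_1^2x_3^2$ if $d\ge4$.*

For the upper bounds, we expand $f$ in translates and dilates of finitely many splines, and approximate each spline by a compactly supported network. We begin with a variant of [2, Lemma 2].

**Lemma 2.** *Every linear combination of $N$ tents belongs to $\mathcal A_N$.*

*Proof.* For $\sum_i c_i(r_i-\|x-W_i\|_1)_+$, take the hidden units $u_i=|c_i|(r_i-\|x-W_i\|_1)_+$. They take values in some interval $[0,M]$. In (1), set $V_i=0$ if $c_i\ge0$ and $V_i=M$ otherwise. Then $|u_i-V_i|$ is $u_i$ or $M-u_i$, respectively. Take $a=1$ and cancel the constant with $b$. ∎

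Next we localize. Let $\Lambda_{h,y}(u)=(h-|u-y|)_+$ and $\Lambda=\Lambda_{1,0}$. On functions of one variable, define the commuting operators
$$
U^a\phi(t)=\phi(t+a),\qquad B_{h,y}(u)=U^{\Lambda_{h,y}(u)}-U^{-\Lambda_{h,y}(u)}.
$$
They satisfy
$$
B_{h,y}(u)=(U^h+U^{-h})U^{-|u-y|}-U^{-|u-y-h|}-U^{-|u-y+h|}, \tag{2}
$$
$$
B_{2h,y}(u)=B_{h,y-h}(u)+B_{h,y+h}(u)+(U^h+U^{-h})B_{h,y}(u). \tag{3}
$$
By symmetry it suffices to check these for $y=0$ and $u\ge0$. For $u\le h$, both sides of (2) equal $U^{h-u}-U^{u-h}$, and both sides of (3) equal $U^{2h-u}-U^{u-2h}$. For $u\ge h$, both sides of (2) vanish, and both sides of (3) equal $B_{h,h}(u)$.

For a box $R=\prod_j[y_j-h_j,y_j+h_j]$ with $0<h_j\le1$, set
$$
T_R\phi(x)=\Big[\prod_{j=1}^dB_{h_j,y_j}(x_j)\,\phi\Big](0)
=\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,\phi\Big(\sum_j\sigma_j\Lambda_{h_j,y_j}(x_j)\Big).
$$
This function depends only on the restriction of $\phi$ to $[-d,d]$.

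**Lemma 3.** *The operator $T_R$ has the following properties.*

*(a) $T_R\phi$ vanishes outside the interior of $R$.*

*(b) For $\phi_0(t)=t^d/(2^dd!)$, we have $T_R\phi_0(x)=\prod_j\Lambda_{h_j,y_j}(x_j)$.*

*(c) If $\phi$ is continuous with $M$ linear pieces on $[-d,d]$, then $T_R\phi$ is a linear combination of at most $4^dM$ tents on all of $\mathbb R^d$.*

*Proof.* Outside the interior of $R$, one factor $B_{h_j,y_j}(x_j)$ is zero, which gives (a). Part (b) is the polarization identity: after the $d$-th power is expanded, only the terms containing every $\sigma_j$ exactly once survive the sum.

For (c), write $\phi=c_0+\sum_{i=1}^Mc_i(\cdot-t_i)_+$ on $[-d,d]$. The operator $T_R$ annihilates constants. Applying (2) to each factor expresses $T_R(\cdot-t_i)_+$ as a signed sum of $4^d$ functions $(c-t_i-\|x-W\|_1)_+$. ∎

We now choose a finite set $\Psi_d$ of splines, all supported in $[-1,1]^d$.

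For $d\ne2$, take the Lidstone polynomials, defined by $P_0(t)=t$ and, for $j\ge1$, by $P_j''=P_{j-1}$ and $P_j(0)=P_j(1)=0$. By induction, $P_j$ is odd of degree $2j+1$. Let $\Psi_d$ consist of
$$
\psi_\alpha(x)=\prod_{j=1}^dP_{\alpha_j}(\Lambda(x_j)),\qquad \alpha\in\mathbb N_0^d,\quad|\alpha|<d.
$$

For $d=2$, triangulate the plane by the lines on which $x_1$, $x_2$ or $x_1+x_2$ is an integer. The continuous piecewise cubics on this triangulation have the Lagrange basis with nodes $\frac13\mathbb Z^2$ [16]. Let $\Psi_2$ consist of the nine basis functions whose nodes lie in $[0,1)^2$.

**Lemma 4.** *If $0<s\le2d$, every $f\in\mathcal H^s$ has a uniformly convergent expansion*
$$
f(x)=\sum_{k\ge0}\sum_{z\in\mathbb Z^d}\sum_{\psi\in\Psi_d}c_{k,z,\psi}\,\psi(2^kx-z),\qquad|c_{k,z,\psi}|\lesssim2^{-ks}. \tag{4}
$$

*Proof.* Let $V$ be the space of all sums $\sum_{z,\psi}c_{z,\psi}\psi(\cdot-z)$. We need three properties:

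1. $V$ contains the polynomials of degree less than $2d$.
2. If $v\in V$, then $v(\cdot/2)\in V$.
3. The coefficients of $v\in V$ are $O(\|v\|_\infty)$.

For $d=2$ these are immediate, since $V$ is the space of continuous piecewise cubics and the coefficients are point values.

For $d\ne2$, let $V'$ consist of the functions $v$ that are polynomial on each unit lattice cube, whose even derivatives $\partial^{2\beta}v$ ($\beta\in\mathbb N_0^d$), taken cube by cube, are continuous on $\mathbb R^d$ and vanish for $|\beta|\ge d$. This space has properties 1 and 2.

Cube by cube, $\partial^{2\beta}\psi_\alpha$ equals $\psi_{\alpha-\beta}$ if $\beta\le\alpha$, and equals 0 otherwise. Hence $V\subset V'$. Moreover, at a lattice point $z$, $\partial^{2\beta}\psi_\alpha(z)$ is 1 if $(\beta,z)=(\alpha,0)$ and is 0 otherwise.

A polynomial whose even derivatives all vanish at the vertices of a cube is zero. Indeed, a nonzero even derivative of maximal order would be affine in each variable and vanish at all the vertices, which is impossible. Consequently, every $v\in V'$ satisfies
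$$
v=\sum_z\sum_{|\alpha|<d}\partial^{2\alpha}v(z)\,\psi_\alpha(\cdot-z).
$$
Thus $V=V'$. Property 3 follows from the equivalence of norms on the finite-dimensional space of polynomial pieces.

Let $If$ be the Lagrange interpolant if $d=2$, and otherwise let
$$
If=\sum_z\sum_{2|\alpha|\le m}\partial^{2\alpha}f(z)\psi_\alpha(\cdot-z).
$$
Since $m<2d$, the operator $I$ reproduces polynomials of degree at most $m$. On each closed unit lattice cube it is bounded from $C^m$ to $L^\infty$. On such a cube, $f(2^{-k}\cdot)$ differs from a Taylor polynomial of degree $m$ by $O(2^{-ks})$ in $C^m$. So $v_k=I[f(2^{-k}\cdot)]$ satisfies $\|f-v_k(2^k\cdot)\|_\infty\lesssim2^{-ks}$.

By property 2, $v_k-v_{k-1}(\cdot/2)$ belongs to $V$, and its norm is $O(2^{-ks})$. Telescoping and property 3 give (4). ∎

The three values of $\gamma_d$ arise in the next lemma.

**Lemma 5.** *For every $\psi\in\Psi_d$ and integer $n\ge1$, there is a function $g$ supported in $[-2,2]^d$ such that*
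$$
g\in\Sigma_{Cn^{d-1}2^n},\qquad\|\psi-g\|_\infty\lesssim n^d\,2^{-\gamma_dn}.
$$

*Proof.* For $d=1$, the only spline is the tent $\Lambda$.

**The case $d\ge4$.** Each factor $\rho=P_j\circ\Lambda$ is continuous, supported in $[-1,1]$, and polynomial on $[-1,0]$ and on $[0,1]$. Telescoping its dyadic piecewise linear interpolants gives
$$
\rho=\rho(0)\Lambda+\sum_{l\ge1}\sum_y\frac{2\rho(y)-\rho(y-h)-\rho(y+h)}{2h}\,\Lambda_{h,y},\qquad h=2^{-l}.
$$
Here $y$ runs over the $2^l$ odd multiples of $h$ in $(-1,1)$. The coefficients are $O(h)$, because $(y-h,y+h)$ contains no integer. Multiplying these expansions and using Lemma 3(b), we obtain the sparse grid expansion
$$
\psi=\sum_{l\in\mathbb N_0^d}\sum_{R\in\mathcal R_l}c_R\,T_R\phi_0 .
$$
The family $\mathcal R_l$ consists of $2^{|l|}$ boxes with disjoint interiors. For these boxes, $|c_R|\lesssim2^{-|l|}$ and $\|T_R\phi_0\|_\infty=2^{-|l|}$.

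Put $\nu=\lceil2n/3\rceil$. Discarding the terms with $|l|>\nu$ causes an error of order at most $\sum_{|l|>\nu}4^{-|l|}\lesssim\nu^{d-1}4^{-\nu}$. For $|l|\le\nu$, replace $\phi_0$ by its piecewise linear interpolant on
$$
M_l=\lceil2^{\nu-|l|/2}\rceil
$$
equal subintervals of $[-d,d]$. By Lemma 3(a), the total error for one multi-index $l$ is $O(2^{-|l|}M_l^{-2})=O(4^{-\nu})$. The resulting $g$ is supported in $[-1,1]^d$ and has error $O(\nu^d4^{-\nu})=O(n^d2^{-4n/3})$. By Lemma 3(c), its number of tents is at most
$$
4^d\sum_{|l|\le\nu}2^{|l|}M_l\lesssim\nu^{d-1}2^{3\nu/2}\lesssim n^{d-1}2^n.
$$

**The case $d=3$.** Write $a,b,c$ for $\Lambda(x_1),\Lambda(x_2),\Lambda(x_3)$. Each $\psi$ is a linear combination of $abc$, $a^3bc$, $a^5bc$, $a^3b^3c$ and their permutations. Furthermore,
$$
2a^3b^3c=a^3(b^3c+bc^3)+b^3(a^3c+ac^3)-c^3(a^3b+ab^3).
$$
By symmetry, it therefore suffices to approximate $8a^kbc$ and $16a^k(b^3c+bc^3)$ for $k\in\{1,3,5\}$. Both have the form
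$$
\Theta(x)=\rho(x_1)\,\big[B_{1,0}(x_2)B_{1,0}(x_3)\,q'\big](0),
$$
with $\rho=\Lambda^k$ and with $q(t)=t^3/3$ or $q(t)=t^5/5$.

Let $T_{h,y}=T_R$ for $R=[y-h,y+h]\times[-1,1]^2$. For $h=1,\frac12,\frac14,\dots$, define
$$
G_h=\frac1{2h}\sum_{y\in h\mathbb Z}\rho(y)\,T_{h,y}q.
$$
On $[-2,2]$, Taylor's formula gives $B_{h,y}(u)q=2\Lambda_{h,y}(u)q'+O(h^3)$. For each $u$, at most two values of $y$ contribute. Since $h^{-1}\sum_y\rho(y)\Lambda_{h,y}$ is the piecewise linear interpolant of $\rho$, it follows that $\|\Theta-G_h\|_\infty\lesssim h^2$.

For $h\le\frac12$, identity (3) gives $G_h-G_{2h}=\sum_{y\in h\mathbb Z}T_{h,y}\phi_{h,y}$, where
$$
\phi_{h,y}=\frac1{4h}\begin{cases}\big(2\rho(y)-\rho(y-h)-\rho(y+h)\big)\,q,&y/h\text{ odd},\\ \rho(y)\,\big(2q-U^hq-U^{-h}q\big),&y/h\text{ even}.\end{cases}
$$
Also $G_1=T_{1,0}\phi_{1,0}$ with $\phi_{1,0}=q/2$. In all cases $|\phi_{h,y}''|\lesssim h$ on $[-3,3]$, and only $|y|<1$ contributes.

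In the telescoping sum for $G_{2^{-n}}$, replace $\phi_{h,y}$ by its piecewise linear interpolant on $M=2^nh$ equal subintervals of $[-3,3]$. The interpolation error $e$ has size $O(hM^{-2})$ and Lipschitz constant $O(h/M)$. The operator $B_{h,y}(u)$ takes a difference over a distance at most $2h$. Hence
$$
\|T_{h,y}e\|_\infty\lesssim\min\{hM^{-2},\,h^2M^{-1}\}\le(h/M)^{3/2}=2^{-3n/2}.
$$
Each of the $n+1$ scales thus contributes an error $O(2^{-3n/2})$ and uses $O(M/h)=O(2^n)$ tents. The approximant is supported in $[-1,1]^3$, as required.

**The case $d=2$.** Let $h=2^{-n}$ and $(\ell_1,\ell_2,\ell_3,\ell_4)=(x_1,x_2,x_1+x_2,x_1-x_2)$. The lines $\ell_i\in h\mathbb Z$ define a *fine* triangulation, which refines the *coarse* triangulation defining $\Psi_2$.

The $k$-th powers of $k+1$ pairwise independent linear forms span the binary forms of degree $k$. On each coarse triangle $\Delta$ we can therefore write $\psi=\sum_{i=1}^4p_{\Delta,i}(\ell_i)$ with univariate cubics $p_{\Delta,i}$. We take them to be zero if $\psi|_\Delta=0$. Let $g_\Delta$ be the function obtained by replacing each cubic by its piecewise linear interpolant with knots $h\mathbb Z$.

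Define $g$ to be continuous and affine on each fine triangle, with $g(z)=g_\Delta(z)$ at each fine vertex $z$, where $\Delta$ is any one coarse triangle containing $z$. Then $g$ is supported in $[-2,2]^2$ and $\|\psi-g\|_\infty\lesssim h^2$. It remains to prove that $g\in\Sigma_{C/h}$.

Consider any continuous function that is affine on the fine triangles. Across an edge on a line $\ell_i=c$, in the direction of increasing $\ell_i$, its gradient jumps by $w\nabla\ell_i$ for some number $w$. Call $w$ the *weight* of the edge. Orient the line by rotating $\nabla\ell_i$ clockwise through a right angle. At a vertex $z$, let the *defect* $\kappa_i(z)$ be the outgoing weight minus the incoming weight on the line $\ell_i=\ell_i(z)$. Set $\kappa_i(z)=0$ if that line is not in the mesh. The jumps around $z$ sum to zero, so
$$
\sum_{i=1}^4\kappa_i(z)\nabla\ell_i=0.
$$
In particular, $\kappa_1(z)=\kappa_2(z)=0$ forces all four defects at $z$ to vanish. Nonzero defects can therefore occur only in $h\mathbb Z^2$.

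For $g_\Delta$, the weight is constant along each line. Near a vertex farther than $2h$ from the coarse edges, $g$ agrees with some $g_\Delta$. Thus $g$ has nonzero defects at only $O(1/h)$ vertices, all in $[-2,2]^2$.

The function $C_1=(x_1-|x_2|)_+$ has nonzero defects only at the origin, where $\kappa_1=0\ne\kappa_2$. The same holds for $C_2=(x_2-|x_1|)_+$, with $\kappa_2=0\ne\kappa_1$. Subtracting from $g$ suitable multiples of $O(1/h)$ translates of $C_1$ and $C_2$ removes all defects. The remainder has constant weight along each line, and weight zero on the lines missing $[-2,2]^2$. It is therefore an affine function plus a linear combination of $O(1/h)$ functions $(\ell_i-c)_+$.

Finally, on a bounded set we have $|x_j\mp M|=M\mp x_j$ for large $M$. So $C_1$, $C_2$, $(\ell_3-c)_+$ and $(\ell_4-c)_+$ belong to $\Sigma_1$. Tents of large radius likewise give $r\pm x_1\pm x_2$, $r-|x_1-c|\pm x_2$ and $r\pm x_1-|x_2-c|$ for all large $r$. Boundedly many of these produce any affine function, as well as $(x_1-c)_+$ and $(x_2-c)_+$. Hence $g\in\Sigma_{C/h}$. ∎

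For the lower bounds, we use the following differential operators, each paired with an integer $j$.

| Operator | Dimension | $j$ |
|---|---|---|
| $\mathcal D_1=\partial_1^2$ | $d\ge1$ | 1 |
| $\mathcal D_2=(\partial_1^2-\partial_2^2)\,\partial_3$ | $d\ge3$ | 2 |
| $\mathcal D_3=(\partial_1^2-\partial_2^2)(\partial_3^2-\partial_4^2)$ | $d\ge4$ | 3 |
| $\mathcal D_*=\prod_i\partial_i^2\prod_{i<k}(\partial_i^2-\partial_k^2)$ | $d\ge1$ | $d$ |

**Lemma 6.** *Let $(\mathcal D,j)$ be a row of the table. For every $N\ge1$ there is an integer $n\asymp N^{1/j}$ with the following property. For each $A\in\mathcal A_N$, the distribution $\mathcal DA$ vanishes on at least half of the cubes $Q_z=n^{-1}(z+(0,1)^d)$, $z\in\{0,\dots,n-1\}^d$.*

*Proof.* By (1), $A$ is a constant plus $N$ functions $u(x)=\phi(\|x-W\|_1)$, where $\phi$ is continuous and piecewise linear with at most two breakpoints. Fix one such $u$. Let $\Gamma$ be the union of the spheres $\|x-W\|_1=r$ over the breakpoints $r$. We use two observations.

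(i) Near a point with $x_i\ne W_i$ and $x_k\ne W_k$, $i\neq k$, the function $u$ depends on these two variables only through one combination $\pm x_i\pm x_k$. Hence $(\partial_i^2-\partial_k^2)u=0$ there.

(ii) Near a point outside $\Gamma$, we have $u=a\sum_i|x_i-W_i|+b$. All mixed derivatives vanish there. If also $x_i\ne W_i$, then $\partial_i^2u=0$ there.

It follows that:

- $\mathcal D_1u$ is supported in $\Gamma\cup\{x_1=W_1\}$.
- $\mathcal D_2u$ is supported in the union of $\Gamma\cap\{x_i=W_i\}$ over $i\in\{1,2\}$.
- $\mathcal D_3u$ is supported in the union of $\Gamma\cap\{x_i=W_i,\ x_k=W_k\}$ over $i\in\{1,2\}$ and $k\in\{3,4\}$.
- $\mathcal D_*u$ is supported in the finite set consisting of $W$ and the vertices $W\pm re_i$ of the spheres.

The set $\Gamma$ lies in $O(1)$ hyperplanes with normals in $\{\pm1\}^d$. So in each case the support lies in $O(1)$ affine subspaces of codimension $j$.

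Such a subspace meets $O(n^{d-j})$ of the cubes, because the part of $Q$ within distance $\sqrt d/n$ of it has volume $O(n^{-j})$. Thus the support of $\mathcal DA$ meets at most $CNn^{d-j}$ cubes. Take $n=\lceil(2CN)^{1/j}\rceil$. ∎

These lemmas combine to give the main theorem.

*Proof (of Theorem 1).* Write $\gamma=\gamma_d$. It suffices to prove the upper bounds for $p=\infty$ and the lower bounds for $p=1$.

**Upper bounds.** Suppose $s\le d\gamma$. Lemma 4 applies because $\gamma\le2$. Choose $\tau\in(s/\gamma,d)$ if $s<d\gamma$, and $\tau=d$ if $s=d\gamma$.

Fix an integer $J\ge1$. Discard the terms of (4) with $k>J$, at a cost of $O(2^{-Js})$. For $k\le J$, replace each $\psi$ by the approximant of Lemma 5 with $n=1+\lfloor\tau(J-k)\rfloor$. At scale $k$, only $O(2^{kd})$ terms are nonzero on $Q$, and only $O(1)$ are nonzero at any given point. Writing $i=J-k$ and using Lemma 2, we obtain a two-layer AdderNet $A$ with
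$$
\#\text{units}\lesssim2^{Jd}\sum_{i=0}^J(1+i)^{d-1}2^{-(d-\tau)i},\qquad
\|f-A\|_{L^\infty(Q)}\lesssim2^{-Js}\sum_{i=0}^J(1+i)^d2^{-(\gamma\tau-s)i}.
$$
Take the largest $J$ for which the bound on the number of units is at most $N$. If there is none, then $N=O(1)$ and $A=0$ suffices.

For $s<d\gamma$, both sums are bounded, and the error is $O(N^{-s/d})$. For $s=d\gamma$, the two bounds are $O(J^d2^{Jd})$ and $O(J^{d+1}2^{-Jd\gamma})$. The error is then $O(N^{-\gamma}(\log N)^{d\gamma+d+1})$. This also covers $s>d\gamma$, since then $\mathcal H^s\subset C\mathcal H^{d\gamma}$.

**Lower bounds.** Let $\theta=2\pi(1,2,\dots,d)$. Fix a nonzero, nonnegative $\varphi\in C_c^\infty((0,1)^d)$ supported where $\cos(\theta\cdot x)>0$. Let $\mathcal D$ be an operator from the table, let $q$ be its order, and take $n$ from Lemma 6. If $f$ is smooth and $\mathcal DA=0$ on $Q_z$, integration by parts gives
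$$
\Big|\int(\mathcal Df)(x)\,\varphi(nx-z)\,dx\Big|\le n^q\|\mathcal D\varphi\|_\infty\|f-A\|_{L^1(Q_z)}. \tag{5}
$$

First take $\mathcal D=\mathcal D_*$ and
$$
f(x)=c\,n^{-s}\cos(n\theta\cdot x), \tag{6}
$$
where $c=c(d,s)>0$ is small enough that $f\in\mathcal H^s$. The numbers $\theta_i^2$ are nonzero and distinct, so $\mathcal D_*f=c'n^qf$ with $c'=c'(d)\ne0$. By periodicity, the left side of (5) is a fixed positive multiple of $n^{q-s-d}$. Summing over at least $n^d/2$ cubes yields
$$
\|f-A\|_{L^1(Q)}\gtrsim n^{-s}\asymp N^{-s/d}\qquad\text{for all }A\in\mathcal A_N.
$$

Next take $(\mathcal D_1,x_1^2)$, $(\mathcal D_2,x_1^2x_3)$ or $(\mathcal D_3,x_1^2x_3^2)$ as $(\mathcal D,f)$, according as $d\le2$, $d=3$ or $d\ge4$. Now $\mathcal Df$ is a nonzero constant and $q=j+1$. Summing (5) gives
$$
\|f-A\|_{L^1(Q)}\gtrsim n^{-(j+1)}\asymp N^{-(j+1)/j}=N^{-\gamma}.
$$
A small multiple of $f$, times a smooth cutoff equal to 1 on $Q$, belongs to $\mathcal H^s$. This completes the proof. ∎

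Theorem 1 allows a precise comparison with traditional networks. For $d\ge2$, the range $s<d\gamma_d$ extends beyond the range $s\le(d+3)/2$ established for ReLU networks in [5], [6]. On the other hand, shallow ReLU networks approximate every polynomial at rate $N^{-2}$, since a polynomial is a finite sum of univariate polynomials of linear forms. AdderNets cannot do this when $d\ge3$.

Nor does Barron's theorem [4] extend to AdderNets when $d\ge3$, contrary to the comparison suggested after [2, Theorem 4]. For $s=1$, the functions (6) have first Fourier moments bounded independently of $n$. Yet their AdderNet error is at least of order $N^{-1/d}$, which decays more slowly than $N^{-1/2}$.

The bound of [2, Theorem 4] is stated on all of $\mathbb R^d$. For an integrable $\lambda$-Lipschitz function $f$ and a probability measure $\mu$, it gives $L^2(\mu)$ error $O(\lambda\epsilon)$ with
$$
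\max\Big\{\frac{\|f\|_{L^1(\mathbb R^d)}\|f\|_{L^1(\mu)}}{\lambda^2\epsilon^{d+2}},\ \frac{\|f\|_{L^1(\mathbb R^d)}}{\lambda\epsilon^{d+1}}\Big\}
$$
hidden units. Under the same hypotheses, Lemma 3 removes the first term and makes the error uniform.

**Theorem 7.** *Let $f\in L^1(\mathbb R^d)$ be $\lambda$-Lipschitz with respect to $\|\cdot\|_1$. For every $\epsilon>0$, there is a two-layer AdderNet $A$ with $O(\|f\|_{L^1(\mathbb R^d)}\lambda^{-1}\epsilon^{-d-1})$ hidden units such that $\sup_{\mathbb R^d}|f-A|\lesssim\lambda\epsilon$.*

*Proof.* Let $\phi$ be the piecewise linear interpolant of $\phi_0$ at the integers, and put $\omega=T_{[-1,1]^d}\phi$. By Lemma 3, $\omega$ is a combination of $O(1)$ tents. For $0\le u\le1$,
$$
\sum_{y\in\mathbb Z}B_{1,y}(u)=(U^1-U^0)(U^{-u}+U^{u-1}).
$$
The function $(U^1-U^0)^d\phi$ equals $2^{-d}$ at the integers and is affine between them, so it is constant. Hence $\sum_{z\in\mathbb Z^d}\omega(x-z)=1$ on $Q$, and by periodicity everywhere.

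Let $Z=\{z\in\mathbb Z^d:|f(\epsilon z)|>d\lambda\epsilon\}$ and $A(x)=\sum_{z\in Z}f(\epsilon z)\,\omega(x/\epsilon-z)$. For $z\in Z$, we have $|f|\ge d\lambda\epsilon/2$ on the cube of side $\epsilon$ centered at $\epsilon z$. Thus $|Z|\le2\|f\|_{L^1(\mathbb R^d)}/(d\lambda\epsilon^{d+1})$, and Lemma 2 gives the stated size. Finally,
$$
f(x)-A(x)=\sum_z\big(f(x)-\mathbf 1_Z(z)f(\epsilon z)\big)\,\omega(x/\epsilon-z).
$$
At most $2^d$ terms are nonzero, and each has absolute value at most $2d\lambda\epsilon\|\omega\|_\infty$. ∎

### 3.3 Approximation by Width-Bounded AdderNets

We turn to networks of unrestricted depth.

**Theorem 8 (Minimum Width of AdderNet).** *Let $d\ge1$ and $1\le p<\infty$. Scalar AdderNets of width at most $d$ are dense in $L^p(K)$ for every compact $K\subset\mathbb R^d$. Those of width less than $d$ are not dense in $L^p(Q)$.*

Chen et al. observed, in the proof of [2, Lemma 5], that distant templates produce linear maps with weights $\pm1$. We show that compositions of these maps give every linear map without extra width. For an analogous factorization into circulant and diagonal matrices, see [19].

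**Lemma 9.** *On a bounded subset of $\mathbb R^d$, every affine map into $\mathbb R^d$ is computed by an AdderNet of width $d$.*

*Proof.* On bounded inputs, an unwanted ReLU can be neutralized by adding a large bias before it and shifting the next templates by the same amount. So AdderNets can be composed without increasing the width.

If $S\in\{\pm1\}^{d\times d}$ and $M$ is large, then $|x_j+MS_{ij}|=M+S_{ij}x_j$. One layer therefore computes $x\mapsto DSx+b$ for any diagonal $D$ and any $b$. Let $\mathcal G$ be the set of nonempty products of matrices $DS$. We must show that $\mathcal G$ contains every matrix.

The set $\mathcal G$ is closed under products, and under left multiplication by diagonal and permutation matrices. It suffices to find in $\mathcal G$ the identity and one nontrivial shear $x_1\mapsto x_1+cx_2$. Conjugation then gives all elementary shears, and Gaussian elimination gives all matrices. The case $d=1$ is immediate.

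For $d=2$, the matrix $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ satisfies $H^2=2I$ and
$$
H\,\mathrm{diag}(3,-1)\,H\,\mathrm{diag}(1,-2)\,H=\begin{pmatrix}-6&10\\0&8\end{pmatrix}.
$$
Scaling the rows gives a shear.

For $d\ge3$, let $S=\mathbf 1\mathbf 1^\top-2I$ and $D_t=\mathrm{diag}(t,1,\dots,1)$. On the subspace $\{x_1=0,\ \sum_ix_i=0\}$, the matrix $D_tS$ acts as $-2I$. On the complementary plane of vectors $(\alpha,\beta,\dots,\beta)$, it acts as
$$
\begin{pmatrix}-t&t(d-1)\\1&d-3\end{pmatrix}.
$$
On this plane, $P=D_tSD_{t'}S$ has determinant $4tt'(d-2)^2$ and trace $tt'+(d-1)(t+t')+(d-3)^2$. Prescribe $tt'=-4/(d-2)^2$, and prescribe $t+t'$ so that the trace is zero. Real $t,t'$ exist because their prescribed product is negative.

By the Cayley–Hamilton theorem, $P^2=16I$ on the plane, and hence on $\mathbb R^d$. Thus $\mathcal G$ contains $I$, all diagonal matrices, and $S^{-1}=\frac1{16}PD_tSD_{t'}$.

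Let $S'$ be $S$ with its first row replaced by $\mathbf 1^\top$. Since $\mathbf 1^\top S=(d-2)\mathbf 1^\top$, the matrix $E=D_{d-2}S'S^{-1}$ sends $x_1$ to $x_1+\dots+x_d$ and fixes the other coordinates. With $F=\mathrm{diag}(1,1,-1,\dots,-1)$, the product $EFEF$ is the shear $x_1\mapsto x_1+2x_2$. ∎

**Theorem 10 ([10, Theorem 1], scalar case).** *For $1\le p<\infty$, fully connected ReLU networks with an affine output layer and at most $\max\{d,2\}$ units in each hidden layer are dense in $L^p([0,1]^d)$.*

*Proof (of Theorem 8).* After extending the target by zero, we may assume that $K$ is a cube. By Lemma 9 we may translate and rescale it.

**Sufficiency for $d\ge2$.** Pad the affine maps of a network from Theorem 10 with zeros to make them square, and implement each by Lemma 9. Keep only the first unit of the last layer. The resulting AdderNet has width $d$ and computes the same function on $K$.

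**Sufficiency for $d=1$.** On bounded sets, width one suffices for compositions of affine maps, folds $F_c(x)=c+|x-c|$, and clamps $R_c(x)=\max\{x,c\}$. Both $F_c$ and $R_c$ fix $[c,\infty)$ pointwise. By density and rescaling, it is enough to approximate a step function on $[0,n]$ with value $y_i\in[-1,1]$ on $(i-1,i]$. As in the coding schemes of [8], [10], we collapse one cell at a time.

Fix $0<\eta<1/6$ and put $J_i=[i-1+6\eta,\,i]$. Starting with $g_0(x)=x$, we construct $g_k$ such that
$$
g_k(x)=x\ \text{ for }x\ge k+2\eta,\qquad g_k=k+3\eta+(-1)^k\eta y_i\ \text{ on }J_i\ \ (i\le k). \tag{7}
$$
Given $g_k$, set $g_{k+1}=F_{c'}\circ R_{k+1}\circ F_c\circ g_k$, where
$$
c=k+\tfrac12+3\eta,\qquad c'=k+1+\tfrac\eta2\big(3+(-1)^{k+1}y_{k+1}\big).
$$
All three new maps fix the points of $[k+1+2\eta,\infty)$. For $i\le k$, the first fold sends the value on $J_i$ to $k+1+3\eta+(-1)^{k+1}\eta y_i$. This lies in that half-line, so it is not moved again. Since $c$ is the midpoint of $J_{k+1}$, the map $R_{k+1}\circ F_c$ sends all of $J_{k+1}$ to $k+1$. The last fold sends this point to $k+1+3\eta+(-1)^{k+1}\eta y_{k+1}$. This proves (7) for $k+1$.

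Follow $g_n$ by $t\mapsto(-1)^n(t-n-3\eta)/\eta$, and clip the result to $[-1,1]$ using two clamps and sign changes. The error is at most 2 and vanishes outside a set of measure $6n\eta$. Let $\eta\to0$.

**Necessity.** Let $d\ge2$, since there is nothing to prove for $d=1$. We localize the argument used for traditional networks in [7], [9]. Suppose the first layer of $A$ has fewer than $d$ units. That layer, including its activation, is affine on each cell of an arrangement of $O(1)$ hyperplanes. These meet $O(n^{d-1})$ of the cubes $Q_z$ of side $1/n$. For some $n$ depending only on $d$, the layer is therefore affine on one entire cube.

Its linear part there has a unit vector $v$ in its kernel, so $A$ is constant along $v$ within that cube. Let $f(x)=\|x\|_2^2$, $e=f-A$ and $\eta=1/(4n)$. On the concentric cube of side $1/(2n)$,
$$
e(x+\eta v)-2e(x)+e(x-\eta v)=2\eta^2.
$$
Integration gives $4\|e\|_{L^1(Q)}\ge2\eta^2(2n)^{-d}$. This positive bound does not depend on $A$. ∎

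Thus AdderNets have the same minimum $L^p$ width as ReLU networks for $d\ge2$, and a strictly smaller one for $d=1$.

## 4 Conclusion

We determined the approximation exponent of two-layer AdderNets on every Hölder class in every dimension. It equals $s/d$ until it saturates at $2$ for $d\le2$, at $3/2$ for $d=3$, and at $4/3$ for $d\ge4$. We also proved that width $d$ is necessary and sufficient for deep AdderNets to be universal in $L^p$, $1\le p<\infty$. Below saturation our rates are sharp up to constants, whose dependence on $d$ we have not optimized. At and above saturation, the exact power of the logarithm is not determined here.
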